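# A Short Proof of the Ergodic Control Theorem for Reflected Diffusions with Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Menaldi and Robin on the ergodic Hamilton-Jacobi-Bellman equation of a jump diffusion with oblique reflection in a smooth bounded domain. The diffusion matrix is uncontrolled, uniformly elliptic and Hölder continuous. The jumps have order less than two and stay in the closed domain, and the controlled coefficients are bounded and measurable. One a priori estimate solves the discounted and the ergodic equations together, without a Green function or a Doeblin condition. We also obtain uniqueness of the potential up to a constant, and strong convergence of the whole normalized family of discounted solutions.

**Key words and phrases:** Reflected jump diffusion, ergodic control, vanishing discount, strong maximum principle, method of continuity.

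**2020 AMS Subject Classification.** Primary: 93E20, 35R09. Secondary: 35B50, 60J76.

# Introduction

Consider a reflected diffusion with jumps in a bounded domain, whose drift and jump intensity are controlled so as to minimize a long run average cost. Menaldi and Robin [16, Theorem 3.5 and Corollary 3.6] obtained a $W^{2,p}$ solution $(w,\lambda)$ of the ergodic Hamilton-Jacobi-Bellman (HJB) equation as a vanishing discount limit. They showed that $\lambda$ is unique and equals the optimal cost, and that $w$ determines an optimal feedback. Their proof passes through a parabolic Green function, its strict positivity, a Doeblin condition and exponential ergodicity.

Under their hypotheses, or the weaker ones of Section 1, two observations replace this chain. First, the data are bounded, so we may take $p$ large. The jump terms are then bounded pointwise by a Hölder norm into which $W^{2,p}$ embeds compactly. Second, we replace the discount term $\alpha u$ by
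$$\alpha u+(1-\alpha)u(x_0),$$
where $x_0$ is a fixed point. For $\alpha>0$ this only shifts the solution by a constant, and for $\alpha=0$ it gives the ergodic equation. The modified operator has a Lipschitz inverse, uniformly down to $\alpha=0$, and this yields existence and convergence at once. The only results on elliptic equations that we quote are the classical $L^p$ estimate and Schauder existence theorem for the linear, local part of the operator.

Several ideas come from earlier work. Combining compactness with the strong maximum principle is standard for viscosity solutions of ergodic problems with continuous data (cf. Arisawa and Lions [5], Barles and Da Lio [7] for Neumann conditions, and Barles et al. [6] for periodic nonlocal equations). That is the method closest to ours. We apply it to differences of arbitrary functions rather than to discounted solutions, so the discounted problem needs no separate theory. The use of $u(x_0)$ in place of $\lambda$ comes from relative value iteration (cf. White [20], Arapostathis and Borkar [3]).

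Maximum principles in Sobolev spaces go back to Bony [9]. For integro-differential operators see Garroni and Menaldi [12], Taira [19], and Klimsiak and Komorowski [15], who treat measurable kernels through the martingale problem. Our Lemma 2.1 is a variant of these results, which we prove directly from Hopf's barrier and Bony's contact argument. Ergodic control with jumps in the whole space is studied by Menaldi and Robin [17] and, for finite Lévy measures, by Arapostathis et al. [4].

There are three sections.

**Section 1** states the assumptions and bounds the lower order terms.

**Section 2** proves the uniform estimate and derives the invariant density from it.

**Section 3** proves the main theorem and applies it to the control problem.

# 1 Basic Properties

## 1.1 Operators and Assumptions

Let $\mathcal O\subset\mathbb R^d$ be a bounded connected open set with boundary of class $C^{2+\sigma}$, $0<\sigma<1$, and outward unit normal $n$. Let $L_0=\sum a_{ij}\partial_{ij}$ and $B=b\cdot\nabla$, where $a$ is symmetric and, for some $c_0>0$,
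$$a\in C^\sigma(\bar{\mathcal O}),\quad a\xi\cdot\xi\ge c_0|\xi|^2,\qquad b\in C^{1+\sigma}(\partial\mathcal O),\quad b\cdot n\ge c_0. \tag{1.1}$$
The jumps are described by a Borel kernel $M_0(x,dz)$ such that, for some $1<\gamma<2$,
$$M_0(x,\cdot)\text{ is carried by }\{z\neq0: x+z\in\bar{\mathcal O}\},\qquad \sup_{x\in\bar{\mathcal O}}\int|z|^\gamma M_0(x,dz)<\infty. \tag{1.2}$$
The jumps are bounded, so the second moments of $M_0(x,\cdot)$ are bounded too. The control $v$ ranges over a compact metric space $V$. The cost $f(x,v)$, the drift $g(x,v)$ and the jump density $c(x,v,z)$ satisfy
$$f,g,c\text{ are bounded, Borel, and continuous in }v,\qquad 0\le c\le C_0(1\wedge|z|). \tag{1.3}$$
Conditions (1.1)–(1.3) are assumed throughout. We set
$$\delta\varphi(x,z)=\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x),\qquad I_0\varphi(x)=\int\delta\varphi(x,z)\,M_0(x,dz),$$
$$H(x,\varphi)=\min_{v\in V}\Big\{\int[\varphi(x+z)-\varphi(x)]\,c(x,v,z)M_0(x,dz)+g(x,v)\cdot\nabla\varphi(x)+f(x,v)\Big\}.$$

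A *feedback* is a Borel map $v:\bar{\mathcal O}\to V$. For $\varphi\in C^1(\bar{\mathcal O})$ the expression in braces is Borel in $x$ and continuous in $v$. By the measurable maximum theorem [2, Theorem 18.19], $H(\cdot,\varphi)$ is Borel and some feedback attains the minimum at every $x$. We call such a feedback *minimizing for* $\varphi$.

**Remark 1.1** The hypotheses of [16] imply ours, and only (1.2) needs checking. There $M_0(x,\cdot)$ is the image of $m_0(x,\zeta)\pi(d\zeta)$ under a map $j(x,\cdot)$, with $0\le m_0\le1$, $x+j\in\bar{\mathcal O}$, $|j|\le j_0(\zeta)$ and $\int j_0^\gamma(1+j_0)^{-1}d\pi<\infty$ for some $1\le\gamma<2$. If $r=\max(1,\operatorname{diam}\mathcal O)$, then
$$|j|^\gamma\le(j_0\wedge r)^\gamma\le2r^\gamma j_0^\gamma(1+j_0)^{-1}.$$
This gives the moment bound, which persists when $\gamma$ is increased. The Jacobian condition (1.7) and the Hölder condition (1.11) of [16] will not be used. $\square$

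## 1.2 Lower Order Terms

Fix any finite $p>d/(2-\gamma)$, let $p'$ be its conjugate exponent, and put
$$W=\{\varphi\in W^{2,p}(\mathcal O): B\varphi=0\text{ on }\partial\mathcal O\}.$$
Since $1-d/p>\gamma-1$, the space $W$ embeds compactly in $C^\gamma:=C^{1,\gamma-1}(\bar{\mathcal O})$.

For a point of $V$ or a feedback $v$, the controlled generator is $A_v=L_0+K_v$, where
$$K_v\varphi=\int\delta\varphi\,(1+c)\,M_0(\cdot,dz)+\tilde g\cdot\nabla\varphi,\qquad \tilde g=g+\int z\,c\,M_0(\cdot,dz).$$
The vector $\tilde g$ is bounded, since $|z|c\le C_0|z|^2$. The HJB operator is $L_0+N$, with
$$N\varphi:=I_0\varphi+H(\cdot,\varphi)=\min_{v\in V}\{K_v\varphi+f(\cdot,v)\}.$$
Adding a constant to $\varphi$ does not change $N\varphi$. With $\kappa=1+C_0+\sup|\tilde g|$, define
$$Q\varphi=\kappa\Big(|\nabla\varphi|+\int(\delta\varphi)^+M_0(\cdot,dz)\Big).$$
The operator $Q$ is nonnegative, subadditive and positively homogeneous, and
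$$K_v\varphi\le Q\varphi,\qquad N\varphi-N\psi\le Q(\varphi-\psi). \tag{1.4}$$
Taylor's formula, applied to an extension of $\varphi$ to $\mathbb R^d$, gives $|\delta\varphi(x,z)|\le C\|\varphi\|_{C^\gamma}|z|^\gamma$. Hence
$$\sup_{\bar{\mathcal O}} Q\varphi\le C\|\varphi\|_{C^\gamma}. \tag{1.5}$$
Thus $Q$, $N$ and $K_v$ are Lipschitz maps from $C^\gamma$ into the bounded Borel functions, uniformly in $v$.

## 1.3 Classical Results

We use three classical facts, none of which involves jumps or control.

**(A)** $\|\varphi\|_{W^{2,p}}\le C(\|L_0\varphi\|_p+\|\varphi\|_p)$ for all $\varphi\in W$ (Agmon, Douglis and Nirenberg [1, Theorem 15.2]).

**(B)** For $h\in C^\sigma(\bar{\mathcal O})$ the problem $L_0\varphi-\varphi=h$, $B\varphi=0$ has a solution in $C^{2+\sigma}(\bar{\mathcal O})$ (Gilbarg and Trudinger [13, Theorem 6.31 and the Fredholm alternative following it]).

**(C)** If $q>d$, a continuous map $G\in W^{1,q}(\mathcal O;\mathbb R^d)$ is differentiable a.e., with its weak derivative as differential [11, Section 6.2], and it sends null sets to null sets [9].

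For the last assertion, Morrey's inequality gives, on each cube $E\subset\mathcal O$,
$$|G(E)|\le C|E|^{1-d/q}\|\nabla G\|_{L^q(E)}^d\le C\int_E(1+|\nabla G|^q)\,dx.$$
One sums this over a dyadic decomposition of a small open set containing the null set.

Fact (C) also gives a meaning to the equations for $\varphi\in W^{2,q}(\mathcal O)$ with any $q>d$. At a point $x$ where $\nabla\varphi$ is differentiable we have $|\delta\varphi(x,z)|\le C_x|z|^2$. So all the integrals above converge absolutely, and (1.4) holds, almost everywhere.

# 2 Uniform Estimate and Invariant Measure

## 2.1 Maximum Principle

Where a function lies below its tangent plane on all of $\bar{\mathcal O}$, the integral in $Q$ vanishes. For this reason the local proof of the strong maximum principle survives the jumps.

**Lemma 2.1** *Let $u\in W^{2,q}(\mathcal O)$, $q>d$, satisfy $Bu=0$, and let $S\subset\bar{\mathcal O}$ be the set of its maximum points. If $L_0u+Qu\ge0$ a.e. in a relative neighborhood of $S$, then $u$ is constant.*

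**Proof.** Suppose that $u$ is not constant. There is an open ball in $\mathcal O\setminus S$ whose boundary contains a point $x_*\in S$. Indeed, if $S\subset\partial\mathcal O$, take an interior tangent ball. Otherwise, by connectedness, some point of $\mathcal O\setminus S$ is closer to $S$ than to $\partial\mathcal O$, and we take it as the center. After shrinking the ball towards $x_*$, we may assume that $x_*$ is the only point of $S$ nearest to the center $y$. If $x_*\in\partial\mathcal O$, then $x_*-y$ is a positive multiple of $n(x_*)$.

Let $\psi(x)=e^{-k|x-y|^2}$. From $e^t\ge1+t$ we get $\delta\psi(x,z)\ge-k|z|^2\psi(x)$. Therefore
$$L_0\psi-Q(-\psi)\ge k\psi\,(4c_0k|x-y|^2-C),$$
with $C$ independent of $k$. Fix $k$ large. Then there are $\eta>0$ and a relatively open neighborhood $U$ of $x_*$ such that
$$L_0\psi-Q(-\psi)\ge\eta\ \text{ in }U,\qquad B\psi<0\ \text{ on }U\cap\partial\mathcal O,\qquad L_0u+Qu\ge0\ \text{ a.e. in }U.$$
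Put $\varphi=u+\varepsilon\psi$ with $\varepsilon>0$. Since $Qu\le Q\varphi+\varepsilon Q(-\psi)$,
$$L_0\varphi+Q\varphi\ge\varepsilon\eta\quad\text{a.e. in }U. \tag{2.1}$$

Any maximum point $x_\varepsilon$ of $\varphi$ satisfies $\psi(x_\varepsilon)\ge\psi(x_*)$ and $u(x_\varepsilon)\ge\max u-\varepsilon$. Hence $x_\varepsilon\to x_*$ as $\varepsilon\to0$. Fix $\varepsilon$ so that all maximum points lie in $U$. They then lie in $U\cap\mathcal O$, because $B\varphi\ge0$ at a boundary maximum, whereas $B\varphi=\varepsilon B\psi<0$ on $U\cap\partial\mathcal O$.

Consequently, if $\rho>0$ is small and $|\xi|<\rho$, the maximum points of $\varphi(x)-\xi\cdot x$ over $\bar{\mathcal O}$ also lie in $U\cap\mathcal O$. Let $\Gamma$ be the set of all these points, for $|\xi|<\rho$. At such a point $\nabla\varphi=\xi$ and $\delta\varphi\le0$, so $Q\varphi\le\kappa\rho$. By (C), the Hessian of $\varphi$ is nonpositive a.e. on $\Gamma$, so that
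$$L_0\varphi+Q\varphi\le\kappa\rho\quad\text{a.e. on }\Gamma.$$
Again by (C), $\Gamma$ is not a null set, since $\nabla\varphi(\Gamma)$ is a ball. For $\kappa\rho<\varepsilon\eta$ this contradicts (2.1). $\square$

## 2.2 Normalized Equation

Fix $x_0\in\bar{\mathcal O}$ and $\alpha_0\ge1$, and write $\ell_\alpha u=\alpha u+(1-\alpha)u(x_0)$.

**Theorem 2.2** *Let $F$ be either $N$ or $K_v$ for a feedback $v$. For $0\le\theta\le1$ and $0\le\alpha\le\alpha_0$, the map*
$$T_{\theta,\alpha}u=L_0u+\theta Fu-\ell_\alpha u$$
*is a bijection from $W$ onto $L^p(\mathcal O)$. Moreover, with $C$ independent of $\theta$, $\alpha$ and $F$,*
$$\|u-u'\|_{W^{2,p}}\le C\,\|T_{\theta,\alpha}u-T_{\theta,\alpha}u'\|_p\qquad\forall u,u'\in W. \tag{2.2}$$

**Proof.** Put $\varphi=u-u'$ and $h=T_{\theta,\alpha}u-T_{\theta,\alpha}u'$. By (1.4) and $Q\ge0$,
$$-Q\varphi\le L_0\varphi-\ell_\alpha\varphi-h\le Q(-\varphi)\quad\text{a.e.} \tag{2.3}$$
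This relation contains neither $\theta$ nor $F$, and it is preserved when $(\varphi,h)$ is multiplied by any real number. By (A) and (1.5) it implies
$$\|\varphi\|_{W^{2,p}}\le C(\|\varphi\|_{C^\gamma}+\|h\|_p). \tag{2.4}$$

If (2.2) fails, there are triples $(\varphi_k,h_k,\alpha_k)$ satisfying (2.3) with $\|\varphi_k\|_{W^{2,p}}=1$ and $\|h_k\|_p\to0$. Along a subsequence, $\alpha_k\to\alpha$, and $\varphi_k\to\varphi$ weakly in $W$ and strongly in $C^\gamma$. By (2.4), $\varphi\neq0$. In (2.3) the term $L_0\varphi_k$ converges weakly in $L^p$ and the other terms converge strongly. So $\varphi$ satisfies (2.3) with $h=0$.

Changing the sign of $\varphi$ if necessary, we may assume that $\ell_\alpha\varphi$ either vanishes identically or has a positive maximum. Every maximum point of $\varphi$ is a maximum point of $\ell_\alpha\varphi$. In both cases, therefore,
$$L_0\varphi+Q\varphi\ge\ell_\alpha\varphi\ge0$$
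a.e. near the maximum points of $\varphi$. By Lemma 2.1, $\varphi$ is constant. Then (2.3) gives $\varphi=\ell_\alpha\varphi=0$, a contradiction. This proves (2.2).

Surjectivity follows by the method of continuity. The linear map $T_{0,1}=L_0-1$ has closed range by (2.2) and dense range by (B), so it is onto. Suppose that $T_s$ is onto for some $s=(\theta,\alpha)$. The equation $T_{s'}u=h$ is equivalent to
$$u=T_s^{-1}(h+T_su-T_{s'}u).$$
The map $T_s-T_{s'}:W\to L^p$ has Lipschitz constant at most $C|s-s'|$. By (2.2), the right-hand side is a contraction of $W$ whenever $|s-s'|$ is less than a fixed positive number. Hence $T_{s'}$ is onto, and finitely many such steps reach every parameter. $\square$

## 2.3 Invariant Density

The linear case of Theorem 2.2 produces the invariant density by duality, as the Fredholm alternative does for diffusions (cf. Bensoussan [8]).

**Corollary 2.3** *For each feedback $v$ there is a unique probability density $m_v\in L^{p'}(\mathcal O)$ such that, with $\langle h\rangle_v=\int h\,m_v\,dx$,*
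$$\langle A_v\varphi\rangle_v=0\qquad\forall\varphi\in W. \tag{2.5}$$
*It is positive a.e., and for every $h\in L^p(\mathcal O)$ there is $\varphi_h\in W$ with*
$$A_v\varphi_h+h=\langle h\rangle_v. \tag{2.6}$$

**Proof.** By Theorem 2.2 with $F=K_v$, $\theta=1$ and $\alpha=0$, there is a unique $\varphi_h\in W$ with $A_v\varphi_h+h=\varphi_h(x_0)$. The functional $h\mapsto\varphi_h(x_0)$ is linear and bounded on $L^p$. Let $m_v\in L^{p'}$ represent it, so that (2.6) holds.

For $h=1$ we have $\varphi_h=1$, whence $\int m_v=1$. For $h=-A_v\varphi$ we have $\varphi_h=\varphi-\varphi(x_0)$, whence (2.5).

Let $h$ be the indicator of $\{m_v\le0\}$. Then $A_v(-\varphi_h)=h-\langle h\rangle_v\ge0$, so $\varphi_h$ is constant by (1.4) and Lemma 2.1. Thus $h=\langle h\rangle_v\le0$ a.e., which means that $m_v>0$ a.e.

Uniqueness follows by integrating (2.6) against any other probability density in $L^{p'}$ that satisfies (2.5). $\square$

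By uniqueness, $m_v$ does not depend on $p$ or $x_0$. Proposition 3.2 below confirms that it is the invariant density of the controlled process, as in [16].

# 3 Hamilton-Jacobi-Bellman Equation

## 3.1 Vanishing Discount

The discounted and the ergodic equations are
$$L_0u_\alpha+I_0u_\alpha+H(\cdot,u_\alpha)=\alpha u_\alpha\ \text{ a.e. in }\mathcal O,\qquad Bu_\alpha=0\ \text{ on }\partial\mathcal O, \tag{3.1}$$
$$L_0w+I_0w+H(\cdot,w)=\lambda\ \text{ a.e. in }\mathcal O,\qquad Bw=0\ \text{ on }\partial\mathcal O. \tag{3.2}$$

**Theorem 3.1** *Assume (1.1)–(1.3), and let $d<q<\infty$.*

*(i) For each $\alpha>0$, problem (3.1) has a unique solution $u_\alpha\in W^{2,q}(\mathcal O)$.*

*(ii) Problem (3.2) has a solution $(w,\lambda)\in W^{2,q}(\mathcal O)\times\mathbb R$. The constant $\lambda$ is unique, and $w$ is unique up to an additive constant.*

*(iii) Let $v_\alpha$ be any minimizing feedback for $u_\alpha$, and put $w_\alpha=u_\alpha-\int u_\alpha m_{v_\alpha}dx$. There is a solution $w$ of (3.2) such that, as $\alpha\to0$,*
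$$\|\alpha u_\alpha-\lambda\|_\infty=O(\alpha),\qquad w_\alpha\to w\ \text{ strongly in }W^{2,q}(\mathcal O). \tag{3.3}$$

This contains Theorems 3.1 and 3.5 of [16]. (The limit $\alpha w_\alpha\to\lambda$ printed in (3.16) of [16] should read $\alpha u_\alpha\to\lambda$, as in (3.23) there.)

**Proof.** *Existence.* Take $p\ge q$ in Section 1.2, and $F=N$ in Theorem 2.2, where $\alpha_0$ is arbitrary. For $\alpha\ge0$ let $U_\alpha=T_{1,\alpha}^{-1}(0)$, and set
$$\lambda=U_0(x_0),\qquad u_\alpha=U_\alpha+\frac{1-\alpha}{\alpha}\,U_\alpha(x_0)\quad(\alpha>0).$$
Then $(U_0,\lambda)$ solves (3.2). Since $\alpha u_\alpha=\ell_\alpha U_\alpha$, the function $u_\alpha$ solves (3.1).

*Uniqueness.* Let $(w,\lambda_1)$ and $(w',\lambda_2)$ solve (3.2) in $W^{2,q}$, with $\lambda_1\ge\lambda_2$. By (1.4),
$$(L_0+Q)(w-w')\ge\lambda_1-\lambda_2\ge0.$$
So $w-w'$ is constant by Lemma 2.1, and then $\lambda_1=\lambda_2$. If $u$ and $u'$ solve (3.1), then $(L_0+Q)(u-u')\ge\alpha(u-u')$. If $\max(u-u')$ were positive, Lemma 2.1 would make $u-u'$ a positive constant, which (3.1) excludes. Hence $u\le u'$, and by symmetry $u=u'$.

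*Convergence.* Let $0<\alpha\le1$. We have $T_{1,\alpha}U_\alpha=0$ and $T_{1,\alpha}U_0=\alpha(\lambda-U_0)$, so (2.2) gives
$$\|U_\alpha-U_0\|_{W^{2,p}}\le C\alpha. \tag{3.4}$$
In particular $\alpha u_\alpha=\ell_\alpha U_\alpha=\lambda+O(\alpha)$ uniformly. Write $\langle\cdot\rangle_\alpha$ for $\langle\cdot\rangle_{v_\alpha}$, and let $s_\alpha=\langle U_0\rangle_\alpha$. By (3.4),
$$w_\alpha=U_\alpha-\langle U_\alpha\rangle_\alpha=U_0-s_\alpha+O(\alpha)\quad\text{in }W^{2,p}(\mathcal O). \tag{3.5}$$
The numbers $s_\alpha$ are bounded, which already gives (3.3) along a subsequence.

To show that $s_\alpha$ converges, we test one discounted equation against the invariant measure of another. This adapts a device from selection problems for the vanishing discount (cf. Davini et al. [10], Ishii, Mitake and Tran [14]). For $0<\beta\le1$ let $J_\beta=\langle f(\cdot,v_\beta)\rangle_\beta$. By (2.5), every $\varphi\in W$ satisfies
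$$\langle L_0\varphi+N\varphi\rangle_\beta\le\langle A_{v_\beta}\varphi+f(\cdot,v_\beta)\rangle_\beta=J_\beta,$$
with equality for $\varphi=u_\beta$. Taking $\varphi=U_0$, $u_\beta$ and $u_\alpha$ in turn, we find
$$\lambda\le J_\beta=\beta\langle u_\beta\rangle_\beta\le\lambda+C\beta,\qquad \alpha\langle u_\alpha\rangle_\beta\le J_\beta.$$
Hence $\langle w_\alpha\rangle_\beta\le(J_\beta-J_\alpha)/\alpha\le C\beta/\alpha$. By (3.5) this gives
$$s_\beta\le s_\alpha+C\alpha+C\beta/\alpha.$$
Letting $\beta\to0$ and then $\alpha\to0$, we get $\limsup s_\beta\le\liminf s_\alpha$. So (3.3) holds with $w=U_0-\lim s_\alpha$. $\square$

## 3.2 Optimal Feedback

No stochastic process has been used so far. The control problem is posed in terms of laws $P_x^v$ of the canonical process $X$ on $D([0,\infty),\bar{\mathcal O})$, one for each starting point $x$ and each progressively measurable $V$-valued control $v(\cdot)$. We take these laws as given, and use only the two properties which say that they describe the controlled dynamics.

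**(P1)** For $T>0$ and $\varphi\in C^2(\bar{\mathcal O})$ with $B\varphi=0$,
$$E_x^v\varphi(X(T))-\varphi(x)=E_x^v\int_0^TA_{v(t)}\varphi(X(t))\,dt. \tag{3.6}$$

**(P2)** For a feedback control $v(t)=v(X(t))$, the laws $P_x^v$ form a homogeneous Markov family. We denote its semigroup by $\Phi_v(t)$.

The laws defined by Girsanov's transformation in [16, (1.50)–(1.51)] have both properties.

**Proposition 3.2** *Assume (P1) and (P2). For any control, the occupation measure $\mu_T(h)=E_x^v\int_0^Th(X(t))\,dt$ has a density in $L^{p'}(\mathcal O)$, and (3.6) holds for every $\varphi\in W$. For a feedback $v$, the measure $m_v\,dx$ is the unique invariant probability of $\Phi_v$.*

**Proof.** We use the customary duality argument (cf. Stroock and Varadhan [18]). For $h\in C^\sigma(\bar{\mathcal O})$ let $\varphi$ be given by (B), so that $h=A_{v(t)}\varphi-K_{v(t)}\varphi-\varphi$. By (3.6), (1.4), (1.5) and (2.2),
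$$|\mu_T(h)|\le C(1+T)\|\varphi\|_{C^\gamma}\le C(1+T)\|h\|_p.$$
So $\mu_T$ has a density in $L^{p'}$. It follows that both sides of (3.6) are well defined and continuous in $\varphi\in W$. The functions given by (B) are dense in $W$, because $L_0-1:W\to L^p$ is an isomorphism. Hence (3.6) extends to $W$.

Now let $v$ be a feedback and let $h$ be bounded and Borel. Applying (3.6) to the function $\varphi_h$ of (2.6), we get
$$\sup_x\Big|\frac1T\int_0^T\Phi_v(t)h(x)\,dt-\langle h\rangle_v\Big|\le\frac2T\|\varphi_h\|_\infty. \tag{3.7}$$
The time averages of $h$ and of $\Phi_v(s)h$ have the same limit, so $m_v\,dx$ is invariant. Integrating the time average against any invariant probability shows that this probability equals $m_v\,dx$. $\square$

**Corollary 3.3** *Assume (1.1)–(1.3), (P1) and (P2). Let $(w,\lambda)$ be a solution of (3.2) as in Theorem 3.1, and let $\hat v$ be a minimizing feedback for $w$. For every $x$ and every control,*
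$$\liminf_{T\to\infty}\frac1T E_x^v\int_0^Tf(X(t),v(t))\,dt\ \ge\ \lambda=\lim_{T\to\infty}\frac1TE_x^{\hat v}\int_0^Tf(X(t),\hat v(X(t)))\,dt. \tag{3.8}$$
*Thus $\lambda$ is the optimal cost and $\hat v$ is optimal. Moreover,*
$$w(x)=\lim_{T\to\infty}E_x^{\hat v}\int_0^T[f(X(t),\hat v(X(t)))-\lambda]\,dt+\langle w\rangle_{\hat v}. \tag{3.9}$$

**Proof.** By Theorem 3.1, $w\in W$. Outside one null set we have $A_vw+f(\cdot,v)\ge\lambda$ for all $v\in V$, with equality at $v=\hat v(x)$. Proposition 3.2 therefore gives
$$E_x^v\int_0^T[f(X(t),v(t))-\lambda]\,dt\ge w(x)-E_x^vw(X(T)),$$
with equality for the feedback $\hat v$. Since $w$ is bounded, (3.8) follows.

For (3.9), drop the index $\hat v$ and put $\psi_t=\Phi(t)w$. We must show that $\psi_t\to\langle w\rangle$, and we do so by the usual energy estimate.

By Theorem 2.2, $R=(1-A)^{-1}$ is bounded from $L^p$ to $W$. For bounded Borel $h$, formula (3.6) gives $\partial_t(e^{-t}\Phi(t)Rh)=-e^{-t}\Phi(t)h$, at each $x$ and for a.e. $t$. Hence $Rh=\int_0^\infty e^{-t}\Phi(t)h\,dt$, and $R$ commutes with $\Phi(t)$ on such functions. Now $Aw$ equals a.e. the bounded function $h_0=\lambda-f(\cdot,\hat v)$. It follows that $\psi_t=R\Phi(t)(w-h_0)$ is bounded in $W$, and that $A\psi_t=\Phi(t)h_0=\partial_t\psi_t$.

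For $\psi\in W$ we have $\psi^2\in W$ and $\delta(\psi^2)=2\psi\,\delta\psi+[\psi(x+z)-\psi(x)]^2$. Therefore
$$A(\psi^2)\ge2\psi A\psi+2c_0|\nabla\psi|^2.$$
Take $\psi=\psi_t$, use (2.5), and integrate in $t$. This gives
$$2c_0\int_0^\infty\langle|\nabla\psi_t|^2\rangle\,dt\le\langle w^2\rangle.$$
By compactness there are $t_k\to\infty$ such that $\psi_{t_k}$ converges in $C^1(\bar{\mathcal O})$ to a function $\psi$ with $\langle|\nabla\psi|^2\rangle=0$. Since $m>0$ a.e., $\psi$ is constant, and by invariance $\psi=\langle w\rangle$. Finally, $\|\psi_t-\langle w\rangle\|_\infty$ is nonincreasing in $t$, so it tends to zero. $\square$

**Final Comments.** Theorem 3.1(ii) settles the uniqueness of the potential, which was left open in [16, Remark 3.7]. Part (iii) gives strong convergence of the whole family, where the proof in [16] extracts a weakly convergent subsequence. The boundedness of $m_v$ and the exponential ergodicity in [16, Theorem 2.2] are intermediate steps of the original argument, and they are neither used nor reproved here.

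## REFERENCES

1. Agmon S, Douglis A, Nirenberg L (1959) Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.* **12**:623–727.
2. Aliprantis CD, Border KC (2006) *Infinite Dimensional Analysis*, 3rd ed., Springer, Berlin.
3. Arapostathis A, Borkar VS (2012) A relative value iteration algorithm for nondegenerate controlled diffusions. *SIAM J. Control Optim.* **50**:1886–1902.
4. Arapostathis A, Caffarelli L, Pang G, Zheng Y (2019) Ergodic control of a class of jump diffusions with finite Lévy measures and rough kernels. *SIAM J. Control Optim.* **57**:1516–1540. arXiv:1801.07669.
5. Arisawa M, Lions PL (1998) On ergodic stochastic control. *Comm. Partial Differential Equations* **23**:2187–2217.
6. Barles G, Chasseigne E, Ciomaga A, Imbert C (2014) Large time behavior of periodic viscosity solutions for uniformly parabolic integro-differential equations. *Calc. Var. Partial Differential Equations* **50**:283–304. arXiv:1210.5691.
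7. Barles G, Da Lio F (2005) On the boundary ergodic problem for fully nonlinear equations in bounded domains with general nonlinear Neumann boundary conditions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **22**:521–541.
8. Bensoussan A (1988) *Perturbation Methods in Optimal Control*, Wiley, New York.
9. Bony JM (1967) Principe du maximum dans les espaces de Sobolev. *C. R. Acad. Sci. Paris Sér. A* **265**:333–336.
10. Davini A, Fathi A, Iturriaga R, Zavidovique M (2016) Convergence of the solutions of the discounted Hamilton-Jacobi equation. *Invent. Math.* **206**:29–55.
11. Evans LC, Gariepy RF (1992) *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton.
12. Garroni MG, Menaldi JL (2002) *Second Order Elliptic Integro-Differential Problems*, Chapman & Hall/CRC, Boca Raton.
13. Gilbarg D, Trudinger NS (1983) *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin.
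14. Ishii H, Mitake H, Tran HV (2017) The vanishing discount problem and viscosity Mather measures. Part 2: boundary value problems. *J. Math. Pures Appl.* **108**:261–305. arXiv:1607.04709.
15. Klimsiak T, Komorowski T (2020) On the maximum principles and the quantitative version of the Hopf lemma for uniformly elliptic integro-differential operators. arXiv:2010.07181.
16. Menaldi JL, Robin M (1997) Ergodic control of reflected diffusions with jumps. *Appl. Math. Optim.* **35**:117–137.
17. Menaldi JL, Robin M (1999) On optimal ergodic control of diffusions with jumps. In *Stochastic Analysis, Control, Optimization and Applications*, Eds.: W.M. McEneaney, G.G. Yin and Q. Zhang, Birkhäuser, Boston.
18. Stroock DW, Varadhan SRS (1979) *Multidimensional Diffusion Processes*, Springer, Berlin.
19. Taira K. Ventcel' boundary value problems for elliptic Waldenfels operators. *Boll. Unione Mat. Ital.*
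20. White DJ (1963) Dynamic programming, Markov chains, and the method of successive approximations. *J. Math. Anal. Appl.* **6**:373–376.
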